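# The Price of Low-Rank Coordination in $H^\infty$ Control of Stable Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Diagonal-plus-low-rank controllers coordinate agents through a few network-wide sums. They are known to be optimal in certain symmetric problems. This paper determines what is lost, in the $H^\infty$ sense, when the structure is imposed without any symmetry. We consider stable linear networks whose coupling has squared Frobenius norm at most $m$ at every frequency. We show that $r\ge2m$ filtered sums match both the closed-loop gain and the control sensitivity of any stabilizing centralized controller to within $O(1/\log(r/m))$, and to within $O(1/\log^2(r/m))$ in regular problems. The constants depend only on bounds for the plant gain, the centralized control sensitivity, and the degree of regularity. The second rate is the best possible when both gains must be preserved. For dynamically decoupled agents and a prescribed bound on the control sensitivity, we also show that rank-constrained design is convex up to an additive error of order $\varepsilon$ and a factor $O(1/\varepsilon)$ in the rank. No bound on the order of the filters is claimed.

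## I. INTRODUCTION

A controller for a large network cannot let every subsystem process the data of every other. A structure has to be imposed, and two questions then arise: how much performance does the structure cost, and how is a good controller to be found within it? For sparsity patterns, the second question has a convex answer essentially only under quadratic invariance [2], [3].

Madjidian and Mirkin [1] advocated a structure of another kind, in which local controllers are supplemented by a term of low rank. Such a term had earlier served as a correction in robust decentralized design [4]. It can be implemented by summing a few signals over the network and broadcasting the result. They proved that one vector average is optimal in an LQR problem for identical agents. They closed by asking about heterogeneous agents, and about imposing the structure on problems in which optimization does not produce it.

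The exact results that we know of rely on symmetry or on a common modal decomposition. This is so for symmetrically interconnected plants [5], for the extension of [1] to delayed and sampled communication [6], and for network-coupled LQ problems [7]. Non-identical agents are treated in [8], for costs on deviations from the average and under a diagonal dominance restriction. Controller rank is minimized over a finite horizon in [9], [10], by nuclear norm heuristics and causal factorizations. We are not aware of an $H^\infty$ guarantee for the structure that is free of symmetry assumptions and independent of the size of the network.

This paper provides one. Let the plant be stable, and let the squared Frobenius norm of its off-diagonal part be at most $m$ at every frequency. This covers coupling through finitely many averages, as well as dense coupling of strength $1/\nu$ among $\nu$ agents. Our results are the following.

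1) Every stabilizing controller can be replaced by a diagonal-plus-rank-$r$ one, $r\ge2m$, whose closed-loop gain and control sensitivity are larger by $O(1/\log(r/m))$. Under the usual regularity conditions the loss is $O(1/\log^2(r/m))$. The constants depend on gain and regularity bounds, but not on the number, the dimensions, or the orders of the agents (Theorem 3.6).
2) If both gains are to be preserved, the rate $1/\log^2(r/m)$ cannot be improved (Theorem 3.7). The worst-case rank needed for a small loss $\varepsilon$ in regular problems is thus $m\,e^{\Theta(1/\sqrt\varepsilon)}$.
3) If the agents are dynamically decoupled, then for arbitrary coupling in the cost and the disturbances a convex program competes with the best rank-$r$ controller, at rank $O(r/\varepsilon)$ and additive error $O(\varepsilon)$ (Theorem 4.1).

All upper bounds rest on a causal spatial sampler. It approximately reproduces an arbitrary frequency-dependent subspace, using a number of channels proportional to the dimension of that subspace. The closest analytic results known to us are those of Pisier [11], which split analytic matrix functions with control of Schatten norms, though not of rank. Several ingredients are classical. Averaging nested projections comes from the theory of quasicentral approximate units [12]. The second-order error estimate is in the spirit of IMS localization [13]. Partitions of unity with small mean oscillation go back to [14], [15]. The lower bound exploits the logarithmic growth of triangular truncation [16].

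Section II motivates the problem. Section III establishes the upper and lower bounds, Section IV treats design, and Section V constructs the sampler. Section VI lists what remains open.

*Notation:* For a matrix, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ are the spectral, Frobenius, and nuclear norms, $\sigma_k$ is the $k$th largest singular value, and $\operatorname{Re}X=(X+X^*)/2$. The block-diagonal part of $X$ with respect to the agents is $\operatorname{diag}X$, and $\operatorname{off}X=X-\operatorname{diag}X$. The map $\operatorname{diag}$ increases none of the three norms. We identify the right half-plane with the unit disc via $\zeta=(1-s)/(1+s)$. The unit circle $\mathbb T$ carries normalized measure $|\cdot|$, and relations on it hold almost everywhere. Elements of $H^\infty$ may have complex coefficients, while those of $RH^\infty$ are real rational. A function $X$ has *width* at most $k$ if $X=LR$ with $L,R\in H^\infty$ and $L$ having $k$ columns. Width is subadditive and bounds the rank. The letter $c$ denotes absolute constants that may change from line to line. Logarithms are natural.

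## II. MOTIVATING EXAMPLE: A FARM OF UNEQUAL TURBINES

### A. Problem description

The wind farm of [1] consists of identical turbines. Suppose instead that each of the $\nu$ turbines has its own stable generalized plant $P_i$, from $(w_i,u_i)$ to $(z_i,y_i)$, strictly proper from $u_i$ to $y_i$. The regulated signal $z_i$ includes the scalar power deviation $u_i$. One part of $w_i$ is sensor noise, which is added to the measurement $y_i$ and enters nowhere else. The farm-level objective is the additional regulated signal

$$z_0=W(s)\,\frac1{\sqrt\nu}\sum_{i=1}^\nu u_i,\qquad W\in RH^\infty,\quad\|W\|_\infty\le1. \tag{1}$$

Performance is the $H^\infty$ norm from all disturbances to all regulated signals. We would like to approach the centralized optimum with a number of sums that does not grow with $\nu$.

### B. Towards a low-rank solution

The coupling in (1) cannot be neglected in a large farm, because its gain does not decrease with $\nu$. Nor does the change of coordinates used in [1] decouple unequal turbines.

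One might compute a centralized controller and truncate the singular values of its off-diagonal part. This meets two obstacles. First, $H^\infty$ solutions are far from unique, and a given one need not be close to any diagonal-plus-low-rank system. Second, singular vectors vary with frequency, so truncation destroys causality.

We shall therefore blend the centralized design with a decentralized one. The former acts in the few directions where the coupling is felt, and the latter in almost all others. The loss is determined by how gradually a causal filter of given rank can pass from one to the other.

## III. $H^\infty$ CONTROL WITH LOW-RANK COORDINATION

### A. Problem statement

Consider the plant

$$\begin{bmatrix}z\\y\end{bmatrix}=P\begin{bmatrix}w\\u\end{bmatrix},\qquad P=\begin{bmatrix}P_{11}&P_{12}\\P_{21}&P_{22}\end{bmatrix}\in RH^\infty,$$

with $P_{22}$ strictly proper. Each of the four signals is partitioned among $\nu$ agents, and $\operatorname{off}P$ is taken in each of the four blocks. A proper real-rational controller $u=Ky$ is stabilizing iff its *control sensitivity*

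$$Q=K(I-P_{22}K)^{-1}$$

belongs to $RH^\infty$ [17]. The norm $\|Q\|_\infty$ is the reciprocal of the stability margin against additive plant uncertainty. The closed loop from $w$ to $z$ is

$$T(Q)=P_{11}+P_{12}QP_{21}.$$

Let $\mathcal D_r$ be the set of proper real-rational systems that differ from a proper block-diagonal one by a term of normal rank at most $r$. The model case is

$$u_i=K_iy_i+L_i\sum_{k=1}^\nu R_ky_k,$$

where the sum has $r$ scalar components.

We are given a stabilizing controller $K_\star$ with no particular structure, with parameter $Q_\star$ and closed loop $T_\star$. For some $\rho\ge1$ and an integer $m\ge1$ we assume that

- $\mathcal A_1$: $\|P\|_\infty\le\rho$ and $\|Q_\star\|_\infty\le\rho$;
- $\mathcal A_2$: $\|\operatorname{off}P(\mathrm j\omega)\|_F^2\le m$ for all $\omega$.

The problem is called *regular* if, in addition,

- $\mathcal A_3$: $P_{12}^*P_{12}\ge\rho^{-2}I$ and $P_{21}P_{21}^*\ge\rho^{-2}I$ for all $\omega$.

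The task is to find a stabilizing $K\in\mathcal D_r$ whose gains $\|T(Q)\|$ and $\|Q\|$ exceed those of $K_\star$ as little as possible.

Although $\mathcal D_r$ is not convex, it behaves well under feedback.

*Lemma 3.1:* Let $X\in\mathcal D_a$ and $Y\in\mathcal D_b$, with the block-diagonal term of $Y$ strictly proper and $I-YX$ invertible at infinity. Then $X(I-YX)^{-1}\in\mathcal D_{a+b}$.

*Proof:* The system in question is the $(1,2)$ block of the inverse of $\left[\begin{smallmatrix}I&-X\\-Y&I\end{smallmatrix}\right]$. Replacing $X$ and $Y$ by their block-diagonal terms leaves this matrix properly invertible. It changes the matrix, and hence its inverse, by a term of rank at most $a+b$. □

### B. Causal sampling tools

The following result, proved in Section V, is our substitute for a frequency-wise orthogonal projection.

*Proposition 3.2:* There is an absolute constant $c_0\ge1$ with the following property. Let $\Pi$ be a measurable function on $\mathbb T$ whose values are orthogonal projections of rank at most $d$, where $d\ge1$. Then there is an $E\in H^\infty$ of width at most $c_0d$ such that, on $\mathbb T$,

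$$\|E\|\le2,\qquad\|(I-E)\Pi\|\le\tfrac14,\qquad\|\Pi(I-E)\|\le\tfrac14. \tag{2}$$

We call $E$ a *sampler* for the range of $\Pi$. All subspaces used below are built from ranges and spectral subspaces of measurable matrix functions, so they depend measurably on frequency.

Samplers need not be real or rational. This can be repaired at the end of a construction.

*Lemma 3.3:* Let $\varphi(\zeta,X)$ be continuous in $\zeta\in\mathbb T$ and the matrix $X$, convex in $X$, and such that $\varphi(\bar\zeta,\bar X)=\varphi(\zeta,X)$. Suppose that $X\in H^\infty$ has width at most $k$ and $\varphi(\zeta,X(\zeta))\le0$. Then for each $\delta>0$ there are $L,R\in RH^\infty$, with $L$ having $2k$ columns, such that $\varphi(\zeta,L(\zeta)R(\zeta))\le\delta$ for all $\zeta\in\mathbb T$.

*Proof:* For $t<1$, $X(t\zeta)$ is a Poisson average of the boundary values of $X$. Jensen's inequality and the uniform continuity of $\varphi$ on bounded sets give $\varphi(\zeta,X(t\zeta))\le\delta/2$ for all $\zeta$ once $t$ is close to $1$. Approximate the two dilated factors uniformly by polynomials $L_1+\mathrm jL_2$ and $R_1+\mathrm jR_2$, where $L_i,R_i$ have real coefficients. Their product $\tilde X$ then satisfies $\varphi\le\delta$. By symmetry and convexity, so does $\frac12\big(\tilde X(\zeta)+\overline{\tilde X(\bar\zeta)}\big)=L_1R_1-L_2R_2$. □

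The next lemma shows that causality does not spoil a power decay of singular values.

*Lemma 3.4:* Let $G\in RH^\infty$ and $\alpha\in\{\frac12,1\}$, and suppose that $\sigma_k(G)\le k^{-\alpha}$ on $\mathbb T$ for all $k$. Then for each $k\ge1$ there are $L,R\in RH^\infty$, with $L$ having $k$ columns, such that $\|G-LR\|_\infty\le ck^{-\alpha}$.

*Proof:* Put $G_0=G$ and $G_j=(I-E_j)G_{j-1}$. Here $E_j$ is a sampler for the left singular subspace of $G_{j-1}$ belonging to the singular values above $\sigma_{2^j}(G_{j-1})$. This subspace has dimension less than $2^j$. Hence $G-G_j$ has width at most $c_02^{j+1}$, and by (2)

$$\|G_j\|\le\tfrac14\|G_{j-1}\|+3\sigma_{2^j}(G_{j-1}).$$

Fix an integer $t$ with $2^t\ge4c_0$ and let $i=\max(j-t,0)$. Then $G-G_i$ has rank at most $2^{j-1}$, so

$$\sigma_{2^j}(G_{j-1})\le3^t\sigma_{2^j}(G_i)\le3^t\sigma_{2^{j-1}}(G)\le3^t2^{-(j-1)\alpha}.$$

Since $2^\alpha/4\le\frac12$, induction gives $\|G_j\|\le c2^{-j\alpha}$. Apply Lemma 3.3 to $G-G_j$, with the largest $j$ such that $c_02^{j+2}\le k$. If there is no such $j$, take $L=0$. □

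Our last tool is a causal ramp. It is close to a Hermitian function that rises from zero to the identity while almost commuting with prescribed operators.

*Lemma 3.5:* Let $\mathcal H=\mathcal U\oplus\mathcal Y\oplus\mathcal X$ be finite dimensional. On $\mathbb T$, let $X_1,\dots,X_4$ be measurable functions whose values are operators on $\mathcal H$, and let $\mathcal S\subset\mathcal H$ be a measurable subspace of dimension at most $d$, where $d\ge1$. For each integer $n\ge1$ there are a measurable Hermitian $\Lambda$ and a $Y\in H^\infty$, both block diagonal with respect to the three summands, with the following properties. Writing $\partial X:=n(\Lambda X-X\Lambda)$ and $N:=n(Y-\Lambda)$,

1) $0\le\Lambda\le I$ and $\Lambda\mathcal S=0$;
2) $\|\partial^qX_i\|\le c\|X_i\|$ and $\|\partial^qN\|\le c$ for $q=0,1,2$;
3) $I-Y$ has width at most $c^nd$.

*Proof:* Call a subspace *split* if it is a direct sum of subspaces of $\mathcal U$, $\mathcal Y$, and $\mathcal X$. Let $\mathcal H_1$ be the smallest split subspace containing $\mathcal S$. Given $\mathcal H_j$, with orthogonal projection $\Pi_j$, apply Proposition 3.2 in each summand to obtain a block-diagonal sampler $E_j$. Let $\mathcal H_{j+1}$ be the smallest split subspace that contains $\mathcal H_j$, all $X_i\mathcal H_j$ and $X_i^*\mathcal H_j$, and the ranges of $E_j$ and $E_j^*$. The bound on the dimension grows by an absolute factor at each step. Define

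$$A_j=(I-E_j)\cdots(I-E_1),\qquad B_j=(I-E_1)\cdots(I-E_j),$$

with $A_0=B_0=I$, and

$$\Lambda=\frac1n\sum_{j=1}^n(I-\Pi_j),\qquad Y=\frac1n\sum_{j=1}^nB_jA_j.$$

Claims 1 and 3 follow directly.

For claim 2, put $\Delta_0=\Pi_1$, $\Delta_k=\Pi_{k+1}-\Pi_k$ for $0<k<n$, and $\Delta_n=I-\Pi_n$. Then $n\Lambda=\sum_kk\Delta_k$, so $\partial$ multiplies the block $\Delta_kX\Delta_l$ by $k-l$. A matrix supported on one block diagonal has the norm of its largest block. It therefore suffices to show that the blocks decay geometrically in $|k-l|$. Each $X_i$ is block tridiagonal by construction, so only $N$ needs attention.

Since $E_j=\Pi_{j+1}E_j\Pi_{j+1}$, the operator $A_{j-1}$ leaves $\mathcal H_j$ invariant and is the identity on its complement. By (2),

$$\|A_j\|\le\tfrac14\|A_{j-1}\|+3,\qquad\|A_j\Pi_i\|\le\tfrac14\|A_{j-1}\Pi_i\|\quad(i\le j).$$

Thus $\|A_j\|\le4$ and $\|A_j\Pi_i\|\le4^{i-j}$, which gives $\|A_j\Delta_l\|\le4^{l+1-j}$ for $l\le j$. In the same way, $\|\Delta_kB_j\|\le4^{k+1-j}$ for $k\le j$.

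Now $N=\sum_jN_j$, where $N_j=B_jA_j-(I-\Pi_j)$ satisfies $N_j=\Pi_{j+1}N_j\Pi_{j+1}$. Hence $\Delta_kN_j\Delta_l$ vanishes for $j<\max(k,l)$, and otherwise has norm at most $17\cdot4^{k+l-2j}$. Summation over $j$ yields $\|\Delta_kN\Delta_l\|\le19\cdot4^{-|k-l|}$. □

### C. Problem solution

Fix an integer $n\ge1$. Throughout this subsection we work pointwise on $\mathbb T$, and $O(\cdot)$ denotes a bound on the spectral norm with a constant that depends on $\rho$ alone.

We begin with the decentralized parameter $Q_0=\operatorname{diag}Q_\star$ and compare its closed loop with $\operatorname{diag}T_\star$. Let $T^{\mathrm d}(Q)$ be the closed-loop map of the plant $\operatorname{diag}P$. For $\|Q\|\le\rho$, the assumptions give $\|T(Q)-T^{\mathrm d}(Q)\|_F\le3\rho^2\sqrt m$. Also, $T^{\mathrm d}(Q_0)=\operatorname{diag}T^{\mathrm d}(Q_\star)$. Therefore

$$\Xi:=T(Q_0)-\operatorname{diag}T_\star\quad\text{satisfies}\quad\|\Xi\|_F\le6\rho^2\sqrt m,\quad\Xi=O(1). \tag{3}$$

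Since $\|\operatorname{diag}T_\star\|\le\|T_\star\|$, the decentralized design can be appreciably worse than the centralized one in only a few directions.

For a matrix $X$ write $h(X)=\left[\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right]$, so that $\|X\|\le\gamma$ iff $h(X)\le\gamma I$. Let $\mathcal U$, $\mathcal Y$, and $\mathcal X$ be the spaces of values of $u$, $y$, and $(z,w)$. Introduce

$$G=\begin{bmatrix}P_{12}^*&0\\0&P_{21}\end{bmatrix}:\mathcal X\to\mathcal U\oplus\mathcal Y,$$

which satisfies $G^*h(Q)G=h(P_{12}QP_{21})$. Under $\mathcal A_3$ put $G^+=G^*(GG^*)^{-1}$, a right inverse of norm at most $\rho$. Otherwise put $G^+=0$. With the frequency-dependent level $\gamma=\|T_\star\|$, define

$$F=\big(\gamma I-h(\operatorname{diag}T_\star)\big)^{1/2},\qquad F_Q=\big(\|Q_\star\|I-h(Q_0)\big)^{1/2}.$$

Let $\mathcal S$ be the spectral subspace of $h(\Xi)$ for the eigenvalues of modulus above $n^{-2}$. By (3), its dimension is at most $72\rho^4mn^4$. Apply Lemma 3.5 to $\mathcal S$ and to $G,G^+,F,F_Q$, extended by zero. Then

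$$\|h(\Xi)\Lambda\|\le n^{-2}. \tag{4}$$

Let $Y_u$ and $Y_y$ be the blocks of $Y$ on $\mathcal U$ and $\mathcal Y$. Our blend of the two designs is

$$Q=Q_0+(I-Y_u^2)(Q_\star-Q_0)(I-Y_y^2). \tag{5}$$

It belongs to $H^\infty$, and the width of $Q-Q_0$ is at most that of $I-Y$.

To analyze (5), we move the ramp from the controller side of the plant to the exogenous side. Let $\hat Y$ be the block-diagonal operator on $\mathcal U\oplus\mathcal Y$ with blocks $Y_u^*$ and $Y_y$, and write $\hat Y=\Lambda+\hat N/n$. Set

$$\tilde N=G^+(\partial G+\hat NG),\qquad\tilde Y=\Lambda+\tilde N/n,\qquad S=I-\tilde Y^2$$

on $\mathcal X$. Because $\partial$ obeys the Leibniz rule, $\tilde N$ and $\partial\tilde N$ are $O(1)$. Moreover,

$$\hat YG=G\Lambda+(\partial G+\hat NG)/n.$$

This equals $G\tilde Y$ under $\mathcal A_3$, and $G\tilde Y+O(n^{-1})$ in general. In the regular case we thus have $(I-\hat Y^2)G=GS$, and (5) gives

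$$\gamma I-h(T(Q))=M_0-S^*M_0S+S^*M_\star S, \tag{6}$$

where

$$M_\star=\gamma I-h(T_\star)\ge0,\qquad M_0=\gamma I-h(T(Q_0))=F^2-h(\Xi).$$

Without $\mathcal A_3$, (6) holds up to $O(n^{-1})$.

It remains to bound $M_0-S^*M_0S$ from below. Using $X\Lambda=\Lambda X-\partial X/n$ to move $\Lambda$ to the left, we obtain

$$S=I-\Lambda^2-\tfrac2n\Lambda\tilde N+O(n^{-2}). \tag{7}$$

By (4) and (7), $h(\Xi)(I-S)=O(n^{-2})$, whence

$$h(\Xi)-S^*h(\Xi)S=O(n^{-2}). \tag{8}$$

Next, $F\Lambda^2=\Lambda^2F-\frac2n\Lambda\,\partial F+n^{-2}\partial^2F$, so that (7) yields

$$FS=\begin{bmatrix}I-\Lambda^2&\Lambda\end{bmatrix}\begin{bmatrix}F\\\frac2n(\partial F-F\tilde N)\end{bmatrix}+O(n^{-2}).$$

The row on the right is a contraction, because $(1-\lambda^2)^2+\lambda^2\le1$ for $0\le\lambda\le1$. The term of order $1/n$ therefore enters only through its square:

$$S^*F^2S\le F^2+O(n^{-2}). \tag{9}$$

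This is the reason for squaring the ramp in (5).

Combining (6), (8), and (9), we get

$$\|T(Q)\|\le\|T_\star\|+O(n^{-p}), \tag{10a}$$

where $p=2$ under $\mathcal A_3$ and $p=1$ otherwise. The same calculation applies to $Q$ itself. In that case (6) holds exactly on $\mathcal U\oplus\mathcal Y$, with $Q$, $Q_\star$, $\hat Y$, and $F_Q$ in place of $T(Q)$, $T_\star$, $\tilde Y$, and $F$, and with $\Xi=0$. Hence

$$\|Q\|\le\|Q_\star\|+O(n^{-2}). \tag{10b}$$

Turning (5) into a controller gives the main result of the paper.

*Theorem 3.6:* Let $\mathcal A_1$ and $\mathcal A_2$ hold. Put $p=2$ if $\mathcal A_3$ holds, and $p=1$ otherwise. There is a constant $C_\rho$, depending only on $\rho$, such that for each integer $r\ge2m$ some stabilizing $K\in\mathcal D_r$, with control sensitivity $Q_K$, satisfies

$$\begin{aligned}\|T(Q_K)(\mathrm j\omega)\|&\le\|T_\star(\mathrm j\omega)\|+\frac{C_\rho}{\log^p(r/m)},\\\|Q_K(\mathrm j\omega)\|&\le\|Q_\star(\mathrm j\omega)\|+\frac{C_\rho}{\log^p(r/m)}\end{aligned}$$

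for all $\omega$.

*Proof:* Conditions (10) are convex in $Q-Q_0$ and have real-rational data. By Lemma 3.3 we may thus assume that $Q=Q_0+LR$ with $L,R\in RH^\infty$, at the expense of doubling the width and enlarging the constants.

By $\mathcal A_2$, $\sigma_k(\operatorname{off}P_{22})\le\sqrt{m/k}$. Lemma 3.4 then supplies a model $\hat P=\operatorname{diag}P_{22}+\hat L\hat R$, where $\hat L$ has at most $cmn^4$ columns, such that $\|\hat P-P_{22}\|_\infty\le n^{-2}$. Use the internal model law

$$u=Q(y-\hat Pu),\qquad\text{that is,}\qquad K=Q(I+\hat PQ)^{-1}. \tag{11}$$

There is an $n_0\ge1$, depending only on $\rho$, such that $n^{-2}\|Q\|_\infty\le\frac12$ for $n\ge n_0$. For such $n$ the controller is proper, since $\|\hat P(\infty)\|\le n^{-2}$. Its control sensitivity

$$Q_K=Q\big(I+(\hat P-P_{22})Q\big)^{-1}$$

is stable by the small gain theorem, and $Q_K=Q+O(n^{-2})$. Hence $K$ is stabilizing and $Q_K$ satisfies (10). By Lemma 3.1, $K\in\mathcal D_r$ whenever $r\ge b^nm$, where $b\ge2$ depends only on $\rho$.

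Given $r$, take the largest $n$ with $b^nm\le r$. If $n\ge n_0$, then $n\ge\log(r/m)/(2\log b)$ and the claim follows. Otherwise $r/m<b^{n_0}$, and $K=0$ satisfies the claim for a suitable $C_\rho$. □

*Remark 3.1 (implementation):* Each of $Q$ and $\hat P$ in (11) is a stable block-diagonal system plus a product of two stable factors. Every agent thus runs local filters, and the network supplies at most $r$ scalar sums in total. ▽

*Remark 3.2 (the coupling assumption):* If $P$ is block diagonal plus a term of rank $k$ and gain at most one, then $\mathcal A_2$ holds with $m=k$. If every block coupling two agents has Frobenius norm at most $1/\nu$, it holds with $m=1$. Nearest-neighbor coupling of fixed strength gives $m$ of order $\nu$, and the theorem then offers no saving. ▽

### D. Discussion: the rate is sharp

The slow rate in Theorem 3.6 might be suspected to come from the nested subspaces of Lemma 3.5. In the regular case it is a property of the problem.

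*Theorem 3.7:* For all integers $m\ge1$ and $r\ge2m$ there are a plant with scalar agents and a stabilizing static $K_\star$, satisfying $\mathcal A_1$–$\mathcal A_3$ with $\rho=4$, such that every stabilizing $K\in\mathcal D_r$ has

$$\max\big\{\|T(Q_K)\|_\infty-\|T_\star\|_\infty,\ \|Q_K\|_\infty-\|Q_\star\|_\infty\big\}\ge\frac{10^{-4}}{\log^2(r/m)}.$$

*Proof:* Put $\ell=16r$ and $\delta=1/(26\log(r/m))$. Let

$$\Pi(\zeta)=\big[\zeta^{k-l}/\ell\big]_{k,l=1}^\ell\otimes I_m,\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad\Omega=2\delta\,J\otimes\Pi.$$

On $\mathbb T$, $\Pi$ is an orthogonal projection of rank $m$ and $\Omega$ is skew-Hermitian. Take $\nu=2\ell m$ scalar agents and

$$P_{11}=\zeta^\ell(2I+\Omega),\quad P_{12}=-\zeta^\ell I,\quad P_{21}=I,\quad P_{22}=0.$$

Then $K=Q_K$. For $Q_\star=I+\delta J\otimes I$ we have $\zeta^{-\ell}T_\star=I+\delta J\otimes(2\Pi-I)$, so both gains equal $\sqrt{1+\delta^2}$. As $\|\operatorname{off}P\|_F^2=8\delta^2m\le m$ and $\|P\|_\infty\le3+2\delta$, the three assumptions hold.

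Suppose that a stable $I+H\in\mathcal D_r$ exceeds neither gain by more than $\delta^2/12$. Both of its squared gains are then at most $1+\frac54\delta^2$. On $\mathbb T$ this reads

$$H+H^*+H^*H\le\tfrac54\delta^2I,\qquad-(H+H^*)+(H-\Omega)^*(H-\Omega)\le\tfrac54\delta^2I.$$

Consequently,

$$\|H+H^*\|\le\tfrac54\delta^2,\qquad H^*H+(H-\Omega)^*(H-\Omega)\le\tfrac52\delta^2I. \tag{12}$$

A unit vector $\xi$ in the range of $I_2\otimes\Pi$ has $\|\Omega\xi\|=2\delta$. For such $\xi$, (12) and the parallelogram law give $\|(H-\Omega/2)\xi\|\le\delta/2$.

Partition $H$ conformably with $J$ and put $V=H_{12}-H_{21}\in H^\infty$. The blocks $H_{12}$ and $H_{21}$ connect disjoint groups of agents, so $V$ has rank at most $2r$ throughout the closed disc. The preceding bounds imply

$$\operatorname{Re}\operatorname{tr}(\Pi V)\ge m\delta,\qquad\|V-V^*\|\le\tfrac52\delta^2,\qquad\|V\|\le4\delta. \tag{13}$$

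Write $\Pi=I/\ell+\Pi_++\Pi_+^*$, where $\Pi_+$ is the strictly lower triangular part. It is analytic and vanishes at the origin, so

$$\int_{\mathbb T}\operatorname{tr}(\Pi V)=\frac{\operatorname{tr}V(0)}\ell+\int_{\mathbb T}\operatorname{tr}\big(\Pi_+^*(V-V^*)\big). \tag{14}$$

The first term has modulus at most $8r\delta/\ell\le m\delta/2$.

The strictly lower triangular $\ell\times\ell$ matrix of ones has nonzero singular values $1/\big(2\sin\frac{(2k-1)\pi}{4\ell-2}\big)\le\ell/k$, for $k<\ell$. Up to diagonal unitary factors, $\ell\Pi_+$ consists of $m$ copies of that matrix. The $4r$ largest singular values of $\Pi_+$ thus sum to at most

$$m\big(1+\log\lceil4r/m\rceil\big)\le5m\log(r/m).$$

Since $V-V^*$ has rank at most $4r$, von Neumann's trace inequality and (13), (14) give

$$m\delta\le\tfrac12m\delta+\tfrac{25}2m\delta^2\log(r/m).$$

This contradicts the choice of $\delta$. Finally, $\delta^2/12\ge10^{-4}/\log^2(r/m)$. □

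*Remark 3.3 (sparsity versus low rank):* The controller $K_\star$ in this proof is sparse, as each agent communicates with one partner. Weak coupling of low rank can thus be easy to handle with a sparse controller while demanding a very large number of sums. ▽

### E. Wind farm example (cont'd)

Assign the signal $z_0$ of (1) to any one turbine. Then $\mathcal A_2$ holds with $m=1$, and $\|P\|_\infty\le\rho:=1+\max_i\|P_i\|_\infty$. The penalty on $u_i$ and the sensor noise give $\mathcal A_3$. They also make $Q$ a sub-block of $T(Q)$, so any controller that performs at least as well as $K=0$ satisfies $\mathcal A_1$.

By Theorem 3.6, $r\ge2$ sums therefore bring the farm within $C_\rho/\log^2r$ of the infimal centralized $H^\infty$ performance. The bound involves the turbines only through their largest open-loop gain.

## IV. DESIGNING THE COORDINATION TERM

Theorem 3.7 describes the worst case, and a particular plant may need far fewer sums. We now show that convex optimization detects this. Throughout the section $P_{22}$ is block diagonal, while the other three blocks are arbitrary stable systems. Assumptions $\mathcal A_1$–$\mathcal A_3$ are not needed.

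By Lemma 3.1, $K\in\mathcal D_r$ iff $Q\in\mathcal D_r$. For an integer $r\ge1$ and a sensitivity bound $\beta>0$, the design problem is therefore

$$\gamma_r=\inf\big\{\|T(Q)\|_\infty:\ Q\in RH^\infty\cap\mathcal D_r,\ \|Q\|_\infty\le\beta\big\}.$$

We compare it with the convex program

$$\begin{aligned}\text{minimize}\quad&\|T(Q)\|_\infty\quad\text{over }Q\in RH^\infty\\\text{subject to}\quad&\|Q\|_\infty\le\beta,\quad\sup_\omega\|\operatorname{off}Q(\mathrm j\omega)\|_*\le4r\beta,\end{aligned} \tag{15}$$

whose infimal value we denote by $\hat\gamma_r$.

*Theorem 4.1:* Let $P_{22}$ be block diagonal. There is an absolute constant $c$ such that, for $0<\varepsilon\le1$ and every integer $k\ge cr/\varepsilon$,

$$\gamma_k-\varepsilon\beta\|P_{12}\|_\infty\|P_{21}\|_\infty\ \le\ \hat\gamma_r\ \le\ \gamma_r.$$

*Proof:* Let $Q$ be feasible for $\gamma_r$. Choose a uniformly random subset of the agents. Keep the entries of $Q$ whose row belongs to this subset and whose column does not, and set the others to zero. The result has rank at most $r$ and norm at most $\beta$, hence nuclear norm at most $r\beta$. Its expectation is $\frac14\operatorname{off}Q$. Thus $Q$ is feasible for (15).

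Conversely, let $Q$ be feasible for (15). Then $\sigma_i(\operatorname{off}Q)\le4r\beta/i$. Lemma 3.4 gives $L$ and $R$, with $L$ having $k$ columns, such that $\|\operatorname{off}Q-LR\|_\infty\le\varepsilon\beta/2$. The system

$$Q_k=\frac{\operatorname{diag}Q+LR}{1+\varepsilon/2}$$

is feasible for $\gamma_k$, and $\|Q_k-Q\|_\infty\le\varepsilon\beta$. □

*Remark 4.1 (other specifications):* The proof approximates every feasible point of (15) in the $H^\infty$ norm. It therefore applies to any convex objective that is Lipschitz in this norm. For such an approximation the order $r/\varepsilon$ is necessary. Indeed, for $k\ge r$, a constant block $\beta(r/k)I_k$ between two groups of agents is an average of rank-$r$ blocks of norm $\beta$, yet it lies at distance at least $\beta r/k$ from $\mathcal D_{k-1}$. ▽

## V. CONSTRUCTING THE SAMPLER

This section proves Proposition 3.2. For each arc of $\mathbb T$, the whole circle included, we first find a sampler that works on most of that arc. We then join countably many of these, in such a way that they share four groups of channels.

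The *mean oscillation* of a function $v$ on an arc $\mathcal I$ is $|\mathcal I|^{-2}\iint_{\mathcal I\times\mathcal I}\|v(x)-v(y)\|$, and $\|v\|_{\rm BMO}$ is its supremum over all arcs. For $A\subset\mathbb T$, let $\mathcal MA(x)$ be the supremum of the densities $|A\cap\mathcal I|/|\mathcal I|$ over open arcs containing $x$. The set $A^\theta=\{\mathcal MA>\theta\}$ is open, and $|A^\theta|\le3|A|/\theta$ by the maximal inequality. We use three further published facts.

- $\mathcal F_1$ [18, Thm. 4]: The sample covariance $\hat\Sigma$ of $k$ independent $N(0,\Sigma)$ vectors satisfies $\mathbb E\|\hat\Sigma-\Sigma\|\le c\big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/k}+\operatorname{tr}\Sigma/k\big)$.
- $\mathcal F_2$ [19]: If $|A|>0$, then $\|\log\mathcal MA\|_{\rm BMO}\le c$.
- $\mathcal F_3$: For each bounded $\ell^2$-valued $v$ there is an $f\in H^\infty(\ell^2)$ with $\|v-f\|_{\ell^2}\le c\|v\|_{\rm BMO}$ on $\mathbb T$.

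The last is the Hilbert space form of Fefferman's theorem. The John–Nirenberg inequality [21, Ch. VI] bounds the Hankel operator with symbol $v$ on normalized reproducing kernels by $c\|v\|_{\rm BMO}$. Then [20, Thm. 1.1] bounds its norm, and Nehari's theorem supplies $f$.

### A. Local samplers

For $x\in\mathbb T$, consider the convex set of matrices

$$\mathcal C_x=\big\{E:\ \|E\|\le1,\ \|(I-E)\Pi(x)\|\le\tfrac18,\ \|\Pi(x)(I-E)\|\le\tfrac18\big\}.$$

*Lemma 5.1:* For $\delta,\eta>0$ there is an integer $\kappa=\kappa(\delta,\eta)$ with the following property. For each arc $\mathcal J$ there are contractive $L_{\mathcal J},R_{\mathcal J}\in H^\infty$, with $L_{\mathcal J}$ having $\kappa\lceil d\rceil$ columns, and a set $B_{\mathcal J}\subset\mathcal J$ with $|B_{\mathcal J}|\le\eta|\mathcal J|$, such that $L_{\mathcal J}R_{\mathcal J}(x)$ is within $\delta$ of $\mathcal C_x$ on $\mathcal J\setminus B_{\mathcal J}$.

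*Proof:* For each $\mathcal J$, some automorphism of the disc has derivative of modulus at least $1/(c|\mathcal J|)$ on $\mathcal J$. Composing with it changes $\eta$ by an absolute factor, so it suffices to treat $\mathcal J=\mathbb T$.

We use a resolvent familiar from weak-type estimates for the conjugate function, see [22]. Put

$$\Phi(\zeta)=64\int_{\mathbb T}\frac{x+\zeta}{x-\zeta}\,\Pi(x),\qquad A=\Phi(I+\Phi)^{-1}.$$

The function $\operatorname{Re}\Phi$ is nonnegative in the disc and has boundary values $64\Pi$. Hence $A$ is analytic, and direct calculation gives

$$I-(I-2A)^*(I-2A)=4(\operatorname{Re}A-A^*A)=4(I-A)^*(\operatorname{Re}\Phi)(I-A).$$

It follows that $\|A\|\le1$ and $\|\Pi(I-A)\|\le\frac1{16}$. The same identity for $\Phi^*$ gives $\|(I-A)\Pi\|\le\frac1{16}$. Therefore $A^2(x)\in\mathcal C_x$. Moreover, $A^*A\le\operatorname{Re}A$ and $\Phi(0)\ge0$, so

$$\int_{\mathbb T}\|A\|_F^2\le\operatorname{tr}A(0)\le\operatorname{tr}\Phi(0)\le64d. \tag{16}$$

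Let $\Gamma$ have $k=\kappa\lceil d\rceil$ columns and independent real $N(0,1/k)$ entries. Put

$$Z=\begin{bmatrix}A\\A^*\end{bmatrix},\qquad e=\|Z(\Gamma\Gamma^*-I)Z^*\|.$$

Apply $\mathcal F_1$ at each $x$ to the stacked entrywise real and imaginary parts of $Z$, and integrate using (16). This gives $\mathbb E\int e\le c\kappa^{-1/2}$. Fix a $\Gamma$ for which $\int e\le c\kappa^{-1/2}$.

Both $\|A\Gamma\|^2$ and $\|\Gamma^*A\|^2$ are at most $1+e$. Let $\psi$ be the scalar outer function with $|\psi|=(1+e)^{-1/2}$ and $\psi(0)>0$. Then $L=\psi A\Gamma$ and $R=\psi\Gamma^*A$ are contractive, and

$$\|LR-A^2\|\le e+2|1-\psi|,\qquad\int|1-\psi|^2\le2-2\psi(0)\le\int e.$$

Thus $\int\|LR-A^2\|\le c\kappa^{-1/4}$, and Markov's inequality completes the proof. □

### B. A partition of unity

*Lemma 5.2:* For each $\delta>0$ there is an $\eta>0$ with the following property. Suppose that every arc $\mathcal J$ is assigned a measurable set $B_{\mathcal J}\subset\mathcal J$ with $|B_{\mathcal J}|\le\eta|\mathcal J|$. Then there are countably many arcs $\mathcal J_i$, functions $v_i\ge0$, and an $f=(f_i)\in H^\infty(\ell^2)$ such that

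1) $v_i$ vanishes outside $\mathcal J_i\setminus B_{\mathcal J_i}$, and $\sum_iv_i^4=1$;
2) the indices fall into four classes, within each of which at most one $v_i$ is nonzero at any point;
3) $\|v-f\|_{\ell^2}\le\delta$ on $\mathbb T$.

*Proof:* For a large number $\tau$, put $\theta=e^{-\tau}$, $\beta=\theta^2/18$, and $\eta=\beta^2/126$.

*Step 1: thin sets.* Call $A$ *$\alpha$-thin* in an open set $O\ne\mathbb T$ if $A$ has density at most $\alpha$ in every arc not contained in $O$. If this holds and $\lambda\ge2\alpha$, then

$$A^\lambda\subset O,\quad\text{and }A^\lambda\text{ is }(9\alpha/\lambda)\text{-thin in }O. \tag{17}$$

Indeed, an arc of density above $\lambda$ lies in $O$. If it meets an arc $\mathcal I\not\subset O$, it is no longer than $\mathcal I$, since otherwise their union would have density above $\alpha$. Hence $A^\lambda\cap\mathcal I\subset(A\cap3\mathcal I)^\lambda$, where $3\mathcal I$ is the concentric dilate. The latter set has measure at most $9\alpha|\mathcal I|/\lambda$.

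*Step 2: hat functions.* In a component of $O$ of length $a$, place increasing nodes $x_q$, $q\in\mathbb Z$, at distance $2^{-|q|}a/2$ from the nearer endpoint. Take the piecewise linear hat functions with peaks at $x_q$ and supports $[x_{q-1},x_{q+1}]$. We call these supports the *arcs of $O$*. The hats of all components form a probability vector $\chi(x)$ for $x\in O$, and

$$\|\chi'(x)\|_{\ell^1}\le\frac4{\operatorname{dist}(x,\mathbb T\setminus O)}. \tag{18}$$

Each arc $\mathcal J$ of $O$ lies at distance at least $|\mathcal J|/3$ from the complement of $O$. Those that meet an arc $\mathcal I\not\subset O$ are therefore contained in $7\mathcal I$, and they overlap at most twice. Thus the union of the sets $B_{\mathcal J}$ over the arcs of $O$ is $14\eta$-thin in $O$.

*Step 3: generations.* Let $O_0=\mathbb T$, with the single arc $\mathbb T$ and the constant hat $1$. Given $O_k$, let $\chi^k$ be its vector of hats, let $B_k$ be the union of the $B_{\mathcal J}$ over its arcs, and put $O_{k+1}=B_k^\beta$.

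We have $|O_1|\le3\eta/\beta<1$. For $k\ge1$, Step 2 and (17) show that $O_{k+1}$ is a $\beta$-thin subset of $O_k$. Applying this to the closure of each component gives $|O_{k+1}|\le\beta|O_k|$. Also, $B_{k-1}$ is $\beta$-thin in $O_k$ by definition. Put $A_k=B_{k-1}\cup O_{k+1}$. By (17) again, $\Sigma_k:=A_k^\theta$ is a $\theta$-thin subset of $O_k$.

Set $t_0=1$ and

$$t_k=\tau^{-1}\max\{0,\log(\mathcal MA_k/\theta)\},\qquad k\ge1.$$

This function takes values in $[0,1]$, equals $1$ on $A_k$, and vanishes outside $\Sigma_k$. By $\mathcal F_2$, $\|t_k\|_{\rm BMO}\le c/\tau$.

Give different generations disjoint sets of coordinates, and define

$$g=\sum_{k\ge0}(t_k-t_{k+1})\chi^k.$$

Since $t_{k+1}>0$ implies $t_k=1$, and $|O_k|\to0$, $g$ is a probability vector almost everywhere. Its coordinates of generation $k$ vanish on $A_{k+1}=B_k\cup O_{k+2}$. Hence they avoid their sets $B_{\mathcal J}$, and the parities of $k$ and $q$ give four classes as in claim 2.

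*Step 4: oscillation.* Fix an arc $\mathcal I$ and let $k$ be the largest index with $\mathcal I\subset O_k$. The set $\Sigma_{k+1}$ has density at most $\theta$ in $\mathcal I$. On the rest of $\mathcal I$, $g$ is constant if $k=0$, and otherwise

$$g=(1-t_k)\chi^{k-1}+t_k\chi^k.$$

For two points $x,y$ of this remainder, $\|g(x)-g(y)\|_{\ell^1}$ is at most

$$2|t_k(x)-t_k(y)|+\|\chi^{k-1}(x)-\chi^{k-1}(y)\|_{\ell^1}+t_k(x)\|\chi^k(x)-\chi^k(y)\|_{\ell^1}. \tag{19}$$

Let $l\in\{k-1,k\}$ with $l\ge1$. If $\mathcal I$ lies at distance at least $\tau|\mathcal I|$ from the complement of $O_l$, then $\chi^l$ varies by at most $4/\tau$ on $\mathcal I$, by (18). Otherwise $\mathcal I$ is part of an arc of length at most $(\tau+1)|\mathcal I|$ that leaves $O_l$, and thinness gives

$$|\Sigma_l\cap\mathcal I|\le(\tau+1)\theta|\mathcal I|<|\mathcal I|.$$

For $l=k-1$ the second alternative is impossible, because $\mathcal I\subset O_k\subset\Sigma_{k-1}$. For $l=k$ it bounds the mean of $t_k$ on $\mathcal I$ by $(\tau+1)\theta$. As $\chi^0$ is constant, every term of (19) has mean at most $c/\tau$. Thus $\|g\|_{\rm BMO}\le c/\tau$ in the $\ell^1$ norm.

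Finally, put $v=g/\|g\|_{\ell^4}$. Since $g$ has at most four nonzero entries, $\|g\|_{\ell^4}\ge\frac14$ and $\|v(x)-v(y)\|_{\ell^2}\le20\|g(x)-g(y)\|_{\ell^1}$. Claim 3 follows from $\mathcal F_3$ when $\tau$ is large enough. □

### C. Joining the local samplers

*Proof of Proposition 3.2:* Take $\delta=1/250$, then $\eta$ from Lemma 5.2, and then $\kappa$ from Lemma 5.1. All three are absolute constants. Apply Lemma 5.2 to the sets $B_{\mathcal J}$ of Lemma 5.1. For each of the four classes $\mathcal N_a$, define

$$L_a=\sum_{i\in\mathcal N_a}f_i^2L_{\mathcal J_i},\qquad R_a=\sum_{i\in\mathcal N_a}f_i^2R_{\mathcal J_i}.$$

These series converge absolutely and boundedly, so their sums lie in $H^\infty$. The function $E=\sum_{a=1}^4L_aR_a$ has width at most $4\kappa\lceil d\rceil\le8\kappa d$.

On $\mathbb T$ we have $\|v\|_{\ell^2}\le\sqrt2$, so $\sum_i|f_i^2-v_i^2|\le3\delta$. Replacing $f$ by $v$ therefore turns $L_a$ and $R_a$ into contractions and changes each of them by at most $3\delta$. It changes their product by at most $7\delta$. After the replacement there are no cross terms, by claim 2 of Lemma 5.2. Consequently,

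$$\Big\|E-\sum_iv_i^4L_{\mathcal J_i}R_{\mathcal J_i}\Big\|\le28\delta.$$

By claim 1, the sum is a convex combination of matrices within $\delta$ of $\mathcal C_x$. Hence $E(x)$ is within $29\delta<\frac18$ of $\mathcal C_x$, which gives (2). □

## VI. CONCLUDING REMARKS

We have studied what happens when the diagonal-plus-low-rank structure is imposed on a stable network without symmetry. If the coupling has bounded Frobenius norm and the gains involved are bounded, a number of sums independent of the network recovers centralized $H^\infty$ performance and robustness to any given accuracy. In regular problems the worst-case loss in these two gains has exact order $1/\log^2(r/m)$. For dynamically decoupled agents, the associated design problem is convex up to a controlled increase in rank.

Several questions remain. Theorem 3.7 uses both gain constraints, and a single $H^\infty$ objective might admit a faster rate. Without regularity, a gap remains between the first and the second power of the logarithm. Hard coordination constraints are not covered. Finally, our constants are far from practical values, and we have bounded neither the order of the filters nor the effort needed to compute them. A state-space construction of the sampler would be the natural next step.
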